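# Difference-in-differences under partial interference with slowly estimated propensity scores: sharp rates and approximate double robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Matsushita (2026) estimate direct and spillover effects on the treated under a cluster incremental propensity score (CIPS) policy. Their central limit theorem requires the squared propensity error to be $o_p(M^{-1/2})$, where $M$ is the number of clusters. We weaken this requirement within the same model. Let $u$ be the error in a cluster's log-odds level and $v$ the error in its within-cluster log odds ratios. For clusters of size $n$, we replace the squared error by $|u|^{n+1}+|u|^{n-1}|v|+|v|^2$ and prove that the resulting rate is minimax. We also answer their question about a doubly robust and efficient policy-estimation term. No exactly doubly robust term exists away from the factual policy. However, one term achieves both efficiency and double robustness against an arbitrarily misspecified level, up to errors that are exponentially small in $n$. The worst-case bias cannot decay faster than exponentially.

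## 1. Introduction

Difference-in-differences (DID) designs are often applied to households, villages or schools, where one member's treatment can affect the others. Li and Matsushita (2026), henceforth LM, study direct and spillover effects on the treated when every peer's odds of treatment are multiplied by $\delta$. They derive the efficiency bound, and their Theorem 2 shows that a cross-fitted estimator attains it if
$$
\varepsilon_q^2+\varepsilon_q\varepsilon_m=o_p(M^{-1/2}).\tag{1}
$$
Here $\varepsilon_q$ and $\varepsilon_m$ are the $L_2$ errors of the propensity scores and the outcome regressions. The squared term forces $\varepsilon_q=o_p(M^{-1/4})$, however accurate the outcome model is. LM leave open whether their policy-estimation term can be made doubly robust without losing efficiency.

This paper uses the fact that a cluster in LM's model contains several conditionally independent treatments. Products of their residuals estimate products of propensity errors without bias. They cannot estimate the square of an error specific to one unit, but they can estimate powers of an error that the units share. The shared part is often the hard part to learn, since it reflects all the contextual covariates. Within-cluster odds ratios can be learned separately by conditioning on the number treated.

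The contribution has three parts.

First, we construct an explicit estimator in which $\varepsilon_q^2$ is replaced by the mean of
$$
|u|^{n+1}+|u|^{n-1}|v|+|v|^2 .
$$
This is never of larger order than $\varepsilon_q^2$. With accurate odds ratios, the separate requirement on the level falls from $M^{-1/4}$ to $M^{-1/(2n+2)}$, which is $M^{-1/6}$ for two-person households. No smoothness assumption or further nuisance fit is needed, and the expansion is uniform over $\delta\in(0,\infty)$ (Theorem 1).

Second, we show that every term of the new rate is necessary (Theorem 2).

Third, we resolve the open question. For $\delta\ne1$ we construct a term whose relative efficiency loss is $O(e^{-\kappa n})$. Its estimator is consistent if the propensity scores are correct. If instead the outcome regressions and odds ratios are correct, its asymptotic bias is $O(e^{-\kappa n})$ (Theorem 3). Neither this residual bias nor the requirement on the odds ratios can be removed (Theorem 4).

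Two bodies of work are close to ours. The first concerns incremental policies, introduced by Kennedy (2019) and extended to clusters by Lee et al. (2025). Both papers have a squared propensity error in their remainders. Wen et al. (2023) study robustness for policies that depend on the treatment process. Agniel et al. (2026) develop first-order theory for dependent treatment vectors, and Huang and Tian (2026) discuss the failure of unbiasedness when the propensity is unknown. Our lower bounds use the structure-agnostic framework of Balakrishnan et al. (2023). In that framework, Jin and Syrgkanis (2025) show that a squared term is unavoidable for a broad class of functionals when each nuisance has a single error radius.

The second concerns higher-order orthogonality and fixed effects. Cancelling further derivatives of the bias is an idea of Waterman and Lindsay (1996), Robins et al. (2008) and Mackey et al. (2018). Bonhomme et al. (2024, 2026) develop it for grouped data, and Escanciano and Terschuur (2026) study its variance cost. In short binary panels, Chernozhukov et al. (2013), Davezies et al. (2021) and Beyhum et al. (2026) approximate average effects by estimable functions, with errors that can be exponentially small in the panel length. We borrow both ideas; Section 2.3 explains what is added.

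Section 2 describes the model and Section 3 recalls identification. Section 4 gives the estimator and the minimax rate. Section 5 treats double robustness, and Section 6 discusses limitations. Notation and proofs are in Appendices A and B.

## 2. Set-up

### 2.1. Data structure

We observe $M$ i.i.d. clusters and omit the cluster index $i$ where possible. A cluster has size $N\le n_{\max}$, covariates $X$, treatments $A\in\{0,1\}^N$, and outcomes $Y_{j1},Y_{j2}$ before and after treatment. Write
$$
\Delta Y_j=Y_{j2}-Y_{j1},\qquad \nu_n=\mathbb P(N=n),\qquad \mathbb E_n=\mathbb E[\,\cdot\mid N=n].
$$
Only sizes with $\nu_n>0$ are considered. We assume that some such size exceeds one, and let $n_*$ be the smallest that does.

The propensity scores are $q_k(x,n)=\mathbb P(A_k=1\mid X=x,N=n)$, and $p_j(n)=\mathbb E_n A_j$. For $q\in(0,1)^n$ and a function $g$ on $\{0,1\}^n$, put
$$
o_k=\frac{q_k}{1-q_k},\qquad P_q(a)=\prod_k q_k^{a_k}(1-q_k)^{1-a_k},\qquad \langle g\rangle_q=\sum_aP_q(a)g(a).
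$$
For vectors and finite arrays, $|\cdot|$ is the largest absolute entry. In particular $|g|=\max_a|g(a)|$.

### 2.2. The CIPS policy and the causal estimands

The policy treats the peers of unit $j$ independently with probabilities $q_{k,\delta}=\delta q_k/(1-q_k+\delta q_k)$. Let $\pi_\delta(a_{-j})$ be the resulting law, and let $Y_{j2}(a_j,a_{-j})$ be the potential outcomes.

The direct (DATT) contrast is $Y_{j2}(1,a_{-j})-Y_{j2}(0,a_{-j})$. The spillover (SATT) contrast is $Y_{j2}(0,a_{-j})-Y_{j2}(0,\mathbf 0)$. Let $\theta_j(a_{-j},x,n)$ be the mean of the chosen contrast given $A=(1,a_{-j})$, $X=x$ and $N=n$. LM's estimands are
$$
\tau_j(\delta,n)=\mathbb E_n\Big[\sum_{a_{-j}}\pi_\delta(a_{-j})\theta_j(a_{-j},X,n)\,\Big|\,A_j=1\Big],\qquad
\tau(\delta)=\sum_n\frac{\nu_n}{n}\sum_{j=1}^n\tau_j(\delta,n).
$$
Every result below holds for both contrasts.

### 2.3. Relation to the literature

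Table 1 compares the estimators. Each also has the remainder $\varepsilon_q\varepsilon_m$.

**Table 1.** Clusters of size $n\ge2$, with $\delta\neq1$.

| Estimator | Policy remainder | Further property |
|---|---|---|
| LM | $u^2+\lvert v\rvert^2$ | Efficient under (1) |
| Theorem 1, order $n$ | $\lvert u\rvert^{n+1}+\lvert u\rvert^{n-1}\lvert v\rvert+\lvert v\rvert^2$ | Minimax rate |
| Corollary 1 | Same as the preceding row | Efficient under (1) |
| Theorem 3, order $r\ge\kappa n$ | $\lvert u\rvert^{r+1}+\lvert u\rvert^{r-1}\lvert v\rvert+\lvert v\rvert^2$ | Level bias and efficiency loss $O(e^{-\kappa n})$ |

The construction of Bonhomme et al. (2024) inverts a Gram matrix of likelihood derivatives. For the full nuisance $q$, that matrix is singular already at second order because $\partial^2P_q/\partial q_k^2=0$. We determine which derivatives in $(u,v)$ can still be cancelled.

The leading panel examples approximate one fixed function of the fixed effect. Our target instead involves $2^{n-1}$ arbitrary contrasts and can vary on the scale $n^{-1/2}$. Its approximation must also be orthogonal to $n-1$ unknown odds-ratio functions and small enough to preserve efficiency.

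## 3. Identification

**Assumption 1.**

(i) Given $(X,N)$, the treatments have law $P_{q(X,N)}$.

(ii) For some $c\in(0,1/4]$ and $B<\infty$, we have $c\le q_k\le1-c$ and $\mathbb E[\Delta Y_j^2\mid A,X,N]\le B^2$.

(iii) Consistency and no anticipation hold. Given $(X,N)$, the mean of $Y_{j2}(0,a_{-j})-Y_{j1}$ is the same in the cells $A=(1,a_{-j})$ and $A=(0,a_{-j})$. For the SATT, the mean of $Y_{j2}(0,\mathbf 0)-Y_{j1}$ is also the same in the cells $(1,a_{-j})$ and $(0,\mathbf 0)$.

These are LM's assumptions. Let $m_j(a)=\mathbb E[\Delta Y_j\mid A=a,X=x,N=n]$, with $(x,n)$ suppressed, and set
$$
d_j(a_{-j})=\begin{cases}m_j(1,a_{-j})-m_j(0,a_{-j})&\text{(DATT)},\\ m_j(0,a_{-j})-m_j(0,\mathbf 0)&\text{(SATT)}.\end{cases}
$$
LM's Proposition 1 states that $\theta_j=d_j$. Hence
$$
\tau_j(\delta,n)=\frac{\mathbb E_nF_j(q,m)}{p_j(n)},\qquad F_j(q,m)=q_j\sum_{a_{-j}}\pi_\delta(a_{-j})d_j(a_{-j}).\tag{2}
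$$

Part (iii) does not restrict the observed law: it holds if each unobserved $Y_{j2}(a)$ is set to $Y_{j1}+m_j(a)$. Lower bounds for (2) therefore apply to the causal estimands.

With $R_j(a)=\prod_{k\ne j}\delta^{a_k}/(1-q_k+\delta q_k)$, define
$$
h_j(a;q)=\begin{cases}\{a_j-(1-a_j)o_j\}R_j(a)&\text{(DATT)},\\ (1-a_j)o_j\big[R_j(a)-\mathbf 1\{a_{-j}=\mathbf 0\}\prod_{k\ne j}(1+o_k)\big]&\text{(SATT)}.\end{cases}
$$
Then $F_j(q,m)=\langle h_j(\cdot\,;q)\,m_j\rangle_q$.

## 4. Estimation and efficiency

We use scores of the form
$$
\Psi_j=g_j(A;q,m)+h_j(A;q)\{\Delta Y_j-m_j(A)\},
$$
and call $g_j$ the *policy term*. The associated influence function is
$$
\varphi(\delta)=\frac1N\sum_{j=1}^N\Big[\frac{\Psi_j-\tau_j(\delta,N)A_j}{p_j(N)}+\tau_j(\delta,N)\Big]-\tau(\delta).\tag{3}
$$
LM's Theorem 1 states that the efficient influence function $\varphi^{\rm LM}$ is (3) with
$$
g_j^{\rm LM}(a)=F_j+\sum_k\frac{\partial F_j}{\partial q_k}(a_k-q_k).
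$$
Its variance $\sigma^2_{\rm LM}$ is the efficiency bound. We keep $g_1^{\rm LM}$ for clusters of size one, where $F_1$ is linear in $q_1$.

### 4.1. Policy terms of higher order

For $u\in\mathbb R$ and $v=(v_2,\dots,v_n)$, let $q^{u,v}$ have odds $o_ke^{u+v_k}$, where $v_1=0$. Every point of $(0,1)^n$ has exactly one such representation. If the fitted propensity is $q$ and the true one is $q^{u,v}$, the bias of a policy term is
$$
\mathcal B_j(u,v)=\langle g_j(\cdot\,;q,m)\rangle_{q^{u,v}}-F_j(q^{u,v},m).
$$

Put $t=\delta/(1+\delta)$. A policy term is *smooth* if it is linear in $m$, with coefficients that are infinitely differentiable in $(q,t)\in[c,1-c]^n\times[0,1]$. A smooth term has *order* $r\ge2$ if, as $u\to0$,
$$
\mathcal B_j(u,0)=O(u^{r+1}),\qquad \partial_{v_k}\mathcal B_j(u,0)=O(u^{r-1})\quad(2\le k\le n).\tag{4}
$$

To construct such terms, regard functions of $u$ as functions of $w=\tanh(u/2)$. Define
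$$
b_k=2q_k-1,\qquad \xi_k=\frac{a_k-q_k}{2q_k(1-q_k)},\qquad \gamma_k(w)=\langle\xi_k\rangle_{q^{u,0}}=\frac{w}{1+b_kw}.
$$
For distinct units $I=(i_1,\dots,i_s)$ and a function $f$ analytic near zero, set
$$
f_0=f,\qquad f_l=\frac{f_{l-1}-f_{l-1}(0)}{\gamma_{i_l}},\qquad
\mathsf N_I[f]=\sum_{l=0}^sf_l(0)\,\xi_{i_1}\cdots\xi_{i_l}.
$$
We also use the pairwise conditional logit moments (Chamberlain, 1980)
$$
D_k(a)=\frac{a_k(1-a_1)}{o_k}-\frac{a_1(1-a_k)}{o_1},\qquad 2\le k\le n.
$$

Start from any smooth term $g^0$; the choice $g^0=0$ suffices in this section. Let $I_k$ list the first $r-2$ units outside $\{1,k\}$, and define
$$
\begin{aligned}
g^1&=g^0+\mathsf N_{(1,\dots,r)}\big[F_j(q^{u,0},m)-\langle g^0\rangle_{q^{u,0}}\big],\\
\psi_k(w)&=\frac{\partial_{v_k}\{F_j(q^{u,v},m)-\langle g^1\rangle_{q^{u,v}}\}|_{v=0}}{e^u(1-q_1^{u,0})(1-q_k^{u,0})},\\
g_j&=g^1+\sum_{k=2}^nD_k\,\mathsf N_{I_k}[\psi_k].
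\end{aligned}\tag{5}
$$
The first line corrects for the level. The last corrects for the odds ratios without disturbing the first correction.

**Proposition 1.** For every $2\le r\le n$, the term (5) has order $r$.

### 4.2. Estimation and asymptotic properties

**Assumption 2.** The clusters are split into a fixed number of folds. The fits used in each fold are computed from the other folds, and satisfy $c\le\hat q_k\le1-c$ and $|\hat m|\le B$.

Choose a term of order $r_n$ for each size $n\ge2$. Let $\hat\Psi_{ij}$ be the score of unit $j$ in cluster $i$ at the fitted nuisances. The estimator is
$$
\hat\tau(\delta)=\sum_n\frac{\hat\nu_n}{n}\sum_{j=1}^n\frac{\sum_{i:N_i=n}\hat\Psi_{ij}}{\sum_{i:N_i=n}A_{ij}},\tag{6}
$$
where $\hat\nu_n$ is the sample frequency. A ratio with zero denominator is set to zero.

Define the error functions $u(x,n)$ and $v(x,n)$ by $q=\hat q^{\,u,v}$. Let $\varepsilon_q$, $\varepsilon_m$ and $\varepsilon_v$ be the $L_2$ norms of $|\hat q-q|$, $|\hat m-m|$ and $|v|$, maximized over folds and sizes. Put
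$$
\rho_M=\max_{\text{folds}}\ \max_{n\ge2}\ \mathbb E_n\big[|u|^{r_n+1}+|u|^{r_n-1}|v|+|v|^2\big].
$$
Since $|u|+|v|\le C|\hat q-q|$, we always have $\rho_M\le C\varepsilon_q^2$.

**Theorem 1 (Rate and asymptotic normality).** Suppose Assumptions 1 and 2 hold.

(i) Uniformly over laws and fits with the same $c$, $B$ and $(\nu_n)$,
$$
\sup_{\delta>0}|\hat\tau(\delta)-\tau(\delta)|=O_p\big(M^{-1/2}+\varepsilon_q\varepsilon_m+\rho_M\big).
$$

(ii) If $\varepsilon_q+\varepsilon_m=o_p(1)$ and $\varepsilon_q\varepsilon_m+\rho_M=o_p(M^{-1/2})$, then
$$
\sup_{\delta>0}\Big|\sqrt M\{\hat\tau(\delta)-\tau(\delta)\}-\frac1{\sqrt M}\sum_{i=1}^M\varphi_i(\delta)\Big|=o_p(1).
$$
The process $\sqrt M(\hat\tau-\tau)$ converges weakly in $\ell^\infty(0,\infty)$ to a centered Gaussian process with variance
$$
\sigma^2(\delta)=\sigma_{\rm LM}^2(\delta)+\mathbb E\Big[\Big\{\frac1N\sum_j\frac{g_j(A)-g_j^{\rm LM}(A)}{p_j(N)}\Big\}^2\Big].\tag{7}
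$$
For each $\delta$, the sample second moment of the plug-in version of (3) is consistent for $\sigma^2(\delta)$.

Wald intervals are therefore valid whenever $\sigma^2(\delta)>0$.

Under (1), the extra variance in (7) can be avoided by a limited-translation rule in the style of Efron and Morris (1971). Let $\hat\tau^{\rm LM}$ be (6) computed with $g^{\rm LM}$, and let $\lambda_M\to\infty$ arbitrarily slowly. Define $\tilde\tau$ as the point of the interval $\hat\tau\pm\lambda_MM^{-1/2}$ nearest to $\hat\tau^{\rm LM}$.

**Corollary 1 (Retaining efficiency).** Under Assumptions 1 and 2,
$$
\sup_\delta|\tilde\tau-\tau|=O_p(\lambda_MM^{-1/2}+\varepsilon_q\varepsilon_m+\rho_M).
$$
If also $\varepsilon_m=o_p(1)$ and (1) holds, then $\tilde\tau$ has the expansion in Theorem 1(ii) with the efficient influence function $\varphi^{\rm LM}$.

**Remark 1.** Suppose $\operatorname{logit}q_k=\alpha(x,n)+\vartheta^\top x_k$, with bounded unit covariates and an arbitrary bounded function $\alpha$. Under the usual rank condition, conditional logit estimates $\vartheta$ at rate $M^{-1/2}$ whatever $\alpha$ is. Then $\sup|v|=O_p(M^{-1/2})$, provided trimming is applied to $\hat\alpha$. With $r_n=n$, the condition on $\rho_M$ holds if the $L_{n+1}$ error of $\hat\alpha(\cdot,n)$ is $o_p(M^{-1/(2n+2)})$.

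**Example 1 (Two-person households).** Let $n=2$ and $V_k=q_k(1-q_k)$. The term of order two is
$$
g_j=g_j^{\rm LM}+\frac{V^\top(\nabla_q^2F_j)V}{2V_1V_2}\,(a_1-q_1)(a_2-q_2).
$$
Consider the SATT with $N\equiv2$, $q_1=q_2=1/2$ and $\delta=2$. Suppose the outcome model is additive, with peer coefficient $\beta^S\ne0$ and independent errors of variance one. The added term is then $(16\beta^S/27)(a_1-\frac12)(a_2-\frac12)$, and it removes a bias of exact order $u^2$. The last term in (7) equals $64(\beta^S)^2/729$, while $\sigma^2_{\rm LM}\ge16/9$. The relative increase in variance is thus at most $4(\beta^S)^2/81$, about $0.05\%$ when $\beta^S=0.1$.

### 4.3. The minimax rate

Fix $\delta\ne1$ and a law $P_0$ satisfying Assumption 1. Its nuisances $(q^0,m^0)$ serve as the fits and are known to the analyst. Let $\mathcal P(e_u,e_v,e_m)$ consist of the laws that satisfy Assumption 1(i), have the same law of $(X,N)$ as $P_0$, and obey
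$$
|\Delta Y_j|\le B,\qquad q=(q^0)^{u,v},\qquad \sup|u|\le e_u,\quad\sup|v|\le e_v,\quad\sup|m-m^0|\le e_m.
$$

Some curvature is needed for a lower bound, since the policy is irrelevant when all contrasts vanish. Put $n=n_*$, $Z(z)=\prod_k(1-q_k+q_kz)$ and $\bar F=\sum_jF_j(\cdot,m^0)/p_j^0(n)$. At $q=q^0(x,n)$, define
$$
\mathcal L_{1,k}F=\partial_{q_k}^2F,\qquad
\mathcal L_2F=\partial_z^{n+1}\{Z(z)F(q^{\log z,0})\}\big|_{z=1},\qquad
\mathcal L_3F=V_1^2\partial_{q_1}^2F-V_2^2\partial_{q_2}^2F.
$$

**Assumption 3.** Under $P_0$, $|\Delta Y_j|\le B$. Given $N=n_*$:

(i) $X$ is atomless, and the eigenvalues of $\Sigma=\operatorname{Cov}(\Delta Y\mid A,X,N)$ are bounded away from zero;

(ii) each of $\mathcal L_{1,k}\bar F$ for some $k$, $\mathcal L_2\bar F$, and (if $n_*=2$) $\mathcal L_3\bar F$ is nonzero with positive probability.

Part (ii) is generic. At each $x$, it excludes only values of $m^0$ in at most three hyperplanes (Appendix B.3).

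**Theorem 2 (Minimax lower bound).** Under Assumption 3, there are $c_0,e_0>0$ with the following property. For all $M$, all $0\le e_v\le e_u\le e_0$, all $M^{-1/2}\le e_m\le1$, and every estimator $T$,
$$
\sup_{P\in\mathcal P(e_u,e_v,e_m)}P\Big(|T-\tau(\delta)|\ge c_0\big\{M^{-1/2}+e_ue_m+e_u^{n_*+1}+e_u^{n_*-1}e_v+e_v^2\big\}\Big)\ge\frac14 .
$$

By Theorem 1(i), the estimator with $r_n=n$ attains this rate. When $e_v=e_u$, the rate reduces to LM's. An improvement on their rate is thus possible only when the odds ratios are more accurate than the level, and (6) obtains the whole available improvement.

## 5. Double robustness

We now allow the fitted level to be inconsistent. The term used in the next theorem is (5) with a suitable starting term $g^0$.

**Theorem 3 (Approximate double robustness and efficiency).** Fix $\delta\ne1$. There are constants $\kappa,C_0>0$ depending only on $(c,\delta)$, and policy terms of orders $r_n\ge\kappa n$, for which (6) has the following properties under Assumptions 1 and 2.

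(i) If $\varepsilon_q=o_p(1)$, then $\hat\tau(\delta)$ is consistent, whatever the outcome fit.

(ii) If $\varepsilon_m+\varepsilon_v=o_p(1)$, then, whatever the fitted level,
$$
|\hat\tau(\delta)-\tau(\delta)|\le C_0Be^{-\kappa n_*}+o_p(1).
$$

(iii) If the eigenvalues of $\operatorname{Cov}(\Delta Y\mid A,X,N)$ are at least $\lambda>0$, the variance (7) satisfies
$$
1\le\frac{\sigma^2(\delta)}{\sigma^2_{\rm LM}(\delta)}\le1+C_0\frac{B^2}{\lambda}e^{-\kappa n_*}.
$$

Part (iii) holds because, under unrestricted within-cluster interference, the efficiency bound grows exponentially in $n$. The new term grows at a strictly smaller exponential rate.

Both qualifications in part (ii) are necessary.

**Theorem 4 (Limits of double robustness).** Fix $\delta\ne1$. Let $N\equiv n\ge2$, and let $X$ have a known atomless law. Let $\Delta Y_j$ equal $(1+A_j)A_{j+1}$ plus independent standard normal noise, with indices taken cyclically, so that $m$ is known. There are $c_\delta,C_\delta>0$, depending only on $\delta$, such that the following hold for every $M$ and every estimator $T$.

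(i) Over all propensity functions with values in $[1/4,3/4]^n$,
$$
\sup_PP(|T-\tau(\delta)|\ge c_\delta)\ge1/2.
$$

(ii) Over those that also satisfy $q_1=\dots=q_n$, so that the odds ratios are known,
$$
\sup_PP(|T-\tau(\delta)|\ge e^{-C_\delta n})\ge1/2.
$$

A policy term with $\mathcal B_j\equiv0$ would give a uniformly consistent estimator in this design. Hence no exactly doubly robust term exists for $\delta\ne1$, whether efficient or not.

**Remark 2 (The factual policy).** At $\delta=1$ we have $F_j=\langle a_jd_j(a_{-j})\rangle_q$, so $g_j=a_jd_j(a_{-j})$ has zero bias. For the DATT, this is the score of Sant'Anna and Zhao (2020) with the peer treatments included as covariates; see also Xu (2023). It is the only term with zero bias, because the laws $P_q$ span all functions on $\{0,1\}^n$. By (7), it is efficient exactly when $\sum_ja_jd_j(a_{-j})/p_j(N)$ is almost surely affine in $a$.

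## 6. Discussion

The squared propensity error in (1) combines two different obstacles. Errors in within-cluster odds ratios enter quadratically for every estimator. An error shared by a cluster of size $n$ need enter, on its own, only at power $n+1$. Even if that error does not vanish, its effect can be made exponentially small in $n$.

The results have several limitations. Like LM, we assume conditionally independent treatments, and residual dependence would bias the added products. At a fixed cluster size, the variance (7) generally exceeds LM's bound, and we do not claim that it is the smallest possible. Theorems 3 and 4 agree on exponential decay but not on the exponent. The constants in Theorem 3 are not optimized, so for small households Theorem 1 is the relevant result. We have not studied finite-sample performance.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $n_*$ | Smallest cluster size above one |
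| $o_k,\ b_k,\ V_k$ | $q_k/(1-q_k)$, $\ 2q_k-1$, $\ q_k(1-q_k)$ |
| $q^{u,v}$ | Propensities with odds $o_ke^{u+v_k}$, where $v_1=0$ |
| $w,\ t$ | $\tanh(u/2)$, $\ \delta/(1+\delta)$ |
| $\langle g\rangle_q$ | Mean of $g$ under $P_q$ |
| $F_j,\ h_j$ | Integrand in (2), and its outcome weight |
| $g_j,\ \mathcal B_j$ | Policy term, and its bias |
| $\rho_M$ | Policy remainder |

## Appendix B. Proofs

The constant $C$ may change between lines. Except in B.4 and B.5, it may depend on $n_{\max}$.

### B.1. Proof of Proposition 1

**Lemma 1.** We have $\langle\mathsf N_I[f]\rangle_{q^{u,0}}=f(w)+O(w^{s+1})$, where $s$ is the length of $I$. If $f$ is analytic on the disc $|w|\le\eta$, with $\eta\le1/2$, then
$$
|\mathsf N_I[f]|\le2\Big(\frac{3}{2c\eta}\Big)^s\sup_{|w|\le\eta}|f(w)|.
$$

*Proof.* Iterating $f_{l-1}=f_{l-1}(0)+\gamma_{i_l}f_l$ gives
$$
f=\sum_{l=0}^sf_l(0)\gamma_{i_1}\cdots\gamma_{i_l}+\gamma_{i_1}\cdots\gamma_{i_s}\{f_s-f_s(0)\}.
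$$
By independence, the sum is the mean of $\mathsf N_I[f]$. The last term is $O(w^{s+1})$.

On $|w|=\eta$ we have $|1/\gamma_k|\le3/(2\eta)$. The maximum principle then gives $\sup|f_l|\le(3/\eta)\sup|f_{l-1}|$ on the disc. Since $|\xi_k|\le1/(2c)$, summing a geometric series proves the bound. ∎

For $|w|<1$, the number $e^u=(1+w)/(1-w)$ has positive real part. All functions in (5) are therefore analytic on the unit disc. They are linear in $m$ and smooth in $(q,t)$, because $q_{k,\delta}=tq_k/\{tq_k+(1-t)(1-q_k)\}$. Hence $g_j$ is smooth.

By Lemma 1, $g^1$ satisfies the first condition in (4). Since $I_k$ avoids $\{1,k\}$, independence gives
$$
\langle D_k\mathsf N_{I_k}[\psi_k]\rangle_{q^{u,v}}
=e^u(1-q_1^{u,v})(1-q_k^{u,v})(e^{v_k}-1)\,\langle\mathsf N_{I_k}[\psi_k]\rangle_{q^{u,v}}.\tag{8}
$$
This vanishes when $v_k=0$. It therefore changes neither $\mathcal B_j(u,0)$ nor $\partial_{v_l}\mathcal B_j(u,0)$ for $l\ne k$. By Lemma 1, its $v_k$-derivative at $v=0$ is
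$$
e^u(1-q_1^{u,0})(1-q_k^{u,0})\{\psi_k(w)+O(w^{r-1})\}.
$$
The definition of $\psi_k$ now gives the second condition in (4). ∎

### B.2. Proofs of Theorem 1 and Corollary 1

**Step 1: conditional bias.** Hold the training data fixed, and evaluate $\mathcal B_j$ at $(\hat q,\hat m)$. Since $F_j(q,m)-F_j(q,\hat m)=\langle h_j(\cdot\,;q)(m_j-\hat m_j)\rangle_q$,
$$
\mathbb E[\hat\Psi_j\mid X,N]-F_j(q,m)=\mathcal B_j(u,v)+\big\langle\{h_j(\cdot\,;\hat q)-h_j(\cdot\,;q)\}(m_j-\hat m_j)\big\rangle_q.\tag{9}
$$
The last term is at most $C|\hat q-q||\hat m-m|$ in absolute value.

For $n\ge2$, expand $\mathcal B_j$ to first order in $v$, and then expand the coefficients in $u$ using (4). The arguments lie in a compact set, so uniformly in $t\in[0,1]$,
$$
|\mathcal B_j(u,v)|\le C\{|u|^{r_n+1}+|u|^{r_n-1}|v|+|v|^2\}.
$$
For $n=1$, $\mathcal B_1=0$. By Cauchy–Schwarz, the mean of (9) is at most $C(\varepsilon_q\varepsilon_m+\rho_M)$ in absolute value.

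**Step 2: sampling error.** Regard the scores as functions of $t$ in the Sobolev space $\mathbb H=H^1[0,1]$. This is a separable Hilbert space in which $\sup|f|\le2\|f\|_{\mathbb H}$. Smoothness gives
$$
\|\Psi_j\|_{\mathbb H}\le C(1+|\Delta Y_j|),\qquad
\|\hat\Psi_j-\Psi_j\|_{\mathbb H}\le C(1+|\Delta Y_j|)(|\hat q-q|+|\hat m-m|).
$$
Given the training data, the last norm has second moment at most $C(\varepsilon_q^2+\varepsilon_m^2)$. Second moments add for independent centered elements of $\mathbb H$.

Let $\hat y_{jn}=M^{-1}\sum_i\mathbf 1\{N_i=n\}\hat\Psi_{ij}$. Conditional Chebyshev's inequality in each fold and Step 1 yield, uniformly in $t$,
$$
\hat y_{jn}=\frac1M\sum_i\mathbf 1\{N_i=n\}\Psi_{ij}
+O_p\Big(\frac{\varepsilon_q+\varepsilon_m}{\sqrt M}+\varepsilon_q\varepsilon_m+\rho_M\Big).\tag{10}
$$
The leading average is within $O_p(M^{-1/2})$ of $\nu_np_j(n)\tau_j(\delta,n)$ in $\mathbb H$.

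**Step 3: the ratios.** Put $\hat x_{jn}=M^{-1}\sum_i\mathbf 1\{N_i=n\}A_{ij}$. When all $\hat x_{jn}$ are positive,
$$
\hat\tau-\tau=\sum_n\frac1n\sum_j\Big[\frac{\hat\nu_n}{\hat x_{jn}}(\hat y_{jn}-\tau_j\hat x_{jn})+\tau_j(\hat\nu_n-\nu_n)\Big].\tag{11}
$$
Moreover, $\hat\nu_n/\hat x_{jn}=1/p_j(n)+O_p(M^{-1/2})$. Substituting (10) proves (i) and the expansion in (ii). For given policy terms, the constants depend only on $c$, $B$ and $(\nu_n)$. The central limit theorem in $\mathbb H$ gives weak convergence.

**Step 4: the variance.** The biases of $g_j$ and $g_j^{\rm LM}$ both vanish at $(u,v)=0$, as do their gradients. Differentiating $\langle g_j-g_j^{\rm LM}\rangle_{q^{u,v}}$ shows that $g_j-g_j^{\rm LM}$ is orthogonal under $P_q$ to all affine functions of $a$. The difference $\varphi-\varphi^{\rm LM}$ is a function of $(A,X,N)$, and $\mathbb E[\varphi^{\rm LM}\mid A,X,N]$ is affine in $A$. This proves (7).

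The moment bound in Step 2 and consistency of the estimated ratios give $M^{-1}\sum_i(\hat\varphi_i-\varphi_i)^2=o_p(1)$. The law of large numbers and Cauchy–Schwarz then give consistency of the variance estimator.

**Step 5: Corollary 1.** The rate follows from $|\tilde\tau-\hat\tau|\le\lambda_MM^{-1/2}$. Steps 1–3 also apply to $g^{\rm LM}$, with $\varepsilon_q^2$ in place of $\rho_M$. Under (1) and $\varepsilon_m=o_p(1)$, the estimator $\hat\tau^{\rm LM}$ thus has the efficient expansion, and $\sup_\delta|\hat\tau^{\rm LM}-\hat\tau|=O_p(M^{-1/2})$. With probability tending to one, $\tilde\tau=\hat\tau^{\rm LM}$ for all $\delta$. ∎

### B.3. Proof of Theorem 2

We hide a latent variable in fine cells of the covariate space, as in Shah and Peters (2020) and Balakrishnan et al. (2023).

Let $\mathcal P$ be one of the classes in Theorems 2 and 4, and put $n=n_*$. A *mixture* consists of finitely many $P^l\in\mathcal P$ that agree for $N\ne n$, together with measurable probability weights $\omega_l(x)$. Its *observed law* has conditional distribution $\sum_l\omega_l(x)P^l(\cdot\mid x,n)$. Its *target* is computed from (2) after replacing $F_j$, and $q_j$ in $p_j(n)=\mathbb E_nq_j$, by their $\omega$-averages.

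**Lemma 2.** Suppose two mixtures have the same observed law and their targets differ by $\Delta>0$. Then, for every $M$ and every estimator $T$,
$$
\sup_{P\in\mathcal P}P(|T-\tau|\ge\Delta/4)\ge1/2.
$$

*Proof.* Let $Q$ be the common observed law. With $Q^M$-probability at least $1/2$, $T$ is at distance at least $\Delta/2$ from one particular target. Fix the corresponding mixture.

Partition the size-$n$ covariate space into $J$ cells of equal probability, and attach an independent uniform variable to each cell. At $x$, use the conditional law $P^l$, where $l$ is the first index at which $\omega_1(x)+\dots+\omega_l(x)$ exceeds the variable attached to the cell of $x$. The resulting random law lies in $\mathcal P$, because the constraints on conditional laws are pointwise in $x$.

Condition on the sampled covariates and sizes. If no two size-$n$ clusters share a cell, averaging over the uniform variables gives exactly the conditional law of a sample from $Q$. The averaged sampling law is thus within $M^2/J$ of $Q^M$ in total variation.

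Under the random law, $\mathbb E_nF_j$ and $p_j(n)$ are averages of $J$ independent bounded variables. Hence $\tau$ converges in probability to the mixture's target. Letting $J\to\infty$ proves the claim. ∎

Let $c_1>0$ be a small constant. In Steps 1–3 we choose an operator $\mathcal L$ and a set $G$ of positive probability on which $\mathcal L\bar F$ has one strict sign. We perturb $q$ only on $G$, and keep the outcome law of $P_0$ given $(A,X,N)$.

In each step the two mixtures have the same observed law. They therefore share denominators, which equal $p_j^0(n)+O(e_0)$. On $G$, their averages of $F_j$ differ by $\Delta_0\{\mathcal LF_j+O(c_1+e_0)\}$ for some number $\Delta_0$. Their targets then differ by
$$
\Delta_0\frac{\nu_n}{n}\big\{\mathbb E_n[\mathbf 1_G\,\mathcal L\bar F]+O(c_1+e_0)\big\}.
$$
For small $c_1$ and $e_0$, this has exact order $|\Delta_0|$. Steps whose radius is zero can be skipped.

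**Step 1: the term $e_v^2$.** Compare $P_0$ with the mixture that replaces $q_k^0$ by $q_k^0\pm c_1e_v$ with equal weights. Its components have $|u|,|v|\le Cc_1e_v$, so they lie in the class. The observed laws agree because $P_q$ is affine in $q_k$. Taylor's theorem gives $\mathcal L=\mathcal L_{1,k}$ and $\Delta_0=c_1^2e_v^2/2$.

**Step 2: the term $e_u^{n+1}$.** Put $h=e_u/(n+1)$ and $z_l=1+lh$ for $0\le l\le n+1$. Give $(q^0)^{\log z_l,0}$ a weight proportional to $\binom{n+1}{l}Z(z_l)$. Use even $l$ for one mixture and odd $l$ for the other.

Both $Z(z)$ and
$$
Z(z)P_{(q^0)^{\log z,0}}(a)=P_{q^0}(a)\,z^{a_1+\dots+a_n}
$$
are polynomials of degree at most $n$, so their $(n+1)$th differences vanish. The mixtures therefore have the same normalizing constant, equal to $2^n\{1+O(e_0)\}$, and the same observed law. Their averages of $F_j$ differ by the $(n+1)$th difference of $ZF_j$ divided by this constant. Thus $\mathcal L=\mathcal L_2$ and $|\Delta_0|=2^{-n}h^{n+1}$.

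**Step 3: the term $e_u^{n-1}e_v$.** If $n\ge3$, this term is at most $e_u^{n+1}+e_v^2$. If $n=2$ and $e_v\le e_u^2$, it is at most $e_u^3$.

In the remaining case, put $h=c_1e_u$ and $y_s=(V_1e^s,V_2e^{-s})$. Mix $q^0\pm hy_s$ with equal weights, and compare $s=0$ with $s=c_1e_v/e_u$. The components satisfy $|u|\le Ch$ and $|v|\le C(hs+h^2)\le Cc_1^2e_v$, so they lie in the class.

The averages of $q_1$, $q_2$ and $q_1q_2$ do not depend on $s$, so the observed laws agree. The $s$-derivative of the average of $F_j$ is
$$
h^2\,\dot y_s^\top(\nabla_q^2F_j)y_s+O(h^3)=h^2\{\mathcal L_3F_j+O(s+h)\}.
$$
Thus $\mathcal L=\mathcal L_3$ and $\Delta_0=c_1^3e_ue_v$.

**Step 4: the term $e_ue_m$.** At each $x$, some cell $a$ has $\partial_uh_1(a;(q^0)^{u,0})|_{u=0}\ne0$. For the DATT, this follows from $h_1(0,a_{-1})/h_1(1,a_{-1})=-o_1$. For the SATT, it follows from
$$
\delta^{1-n}h_1(0,\mathbf 1)-h_1(0,\mathbf 0)=o_1\prod_{k\ge2}(1+o_k).
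$$
Fix a cell $a$ and a set $G$ of positive probability on which this derivative has one strict sign.

Let $\zeta$ be the first coordinate of $\Sigma^{-1}(\Delta Y-m^0(A))$. It is bounded and has conditional mean zero. For small $s$, multiplying the outcome density in cell $a$ by $1+s\zeta$ shifts $m_1(a)$ by $s$ and changes no other regression.

On $G$, let both mixtures use $q^\pm=(q^0)^{\pm e_u,0}$ with equal weights. In the second mixture, also apply this tilt with $s=\pm c_1e_m/P_{q^\pm}(a)$. The tilts cancel in the observed law. The averages of $F_1$ differ by
$$
\tfrac12c_1e_m\{h_1(a;q^+)-h_1(a;q^-)\}=c_1e_me_u\{\partial_uh_1+O(e_0)\},
$$
and those of the other $F_j$ agree. The targets thus differ by an amount of order $e_ue_m$.

**Step 5: the term $M^{-1/2}$.** Apply the tilt to $P_0$ in the cell $(0,\mathbf 1)$, at every $x$, with $s=c_1M^{-1/2}$. The coefficient of $m_1(0,\mathbf 1)$ in $F_1$ has a fixed sign and is bounded away from zero. The target therefore moves by order $M^{-1/2}$. The $\chi^2$ divergence between the two samples is at most $(1+Cc_1^2/M)^M-1$, so their total variation distance is at most $1/2$ for small $c_1$. Le Cam's two-point bound gives error probability at least $1/4$.

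Apply Lemma 2 in Steps 1–4 and take the largest of the five terms. This proves the theorem. ∎

*Genericity of Assumption 3(ii).* Each $\mathcal L\bar F$ is linear in $m^0$, so it suffices to find one $m^0$ for which it is nonzero. Choose $k\ge2$ with the largest odds among units $2,\dots,n$ if $\delta>1$, and the smallest if $\delta<1$. Take $m_1(a)=(1+a_1)a_k$, and let the other regressions be zero. Then $\bar F\propto q_1q_{k,\delta}$, so $\mathcal L_{1,k}\bar F\ne0$, and $\mathcal L_3\bar F\neq0$ when $n=2$. Also
$$
Z\bar F\propto \frac{z^2\prod_{l\ge2}(1+o_lz)}{1+\delta o_kz}.
$$
By the choice of $k$, the pole does not cancel. This function is a polynomial of degree $n$ plus a nonzero multiple of $(1+\delta o_kz)^{-1}$, so $\mathcal L_2\bar F\ne0$.

### B.4. Proof of Theorem 3

Overlap of $q$ and $\hat q$ implies $|u|\le L:=2\log\{(1-c)/c\}$.

**Lemma 3.** For every $\epsilon>0$ there are $\kappa,C>0$, depending only on $(c,\epsilon)$, with the following property. For each $n\ge2$ there is a term of order $r_n\ge\kappa n$ such that, for all $\delta$, all $q\in[c,1-c]^n$ and all $|m|\le1$,
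$$
|g_j|\le Ce^{\epsilon n},\qquad\sup_{|u|\le L}|\mathcal B_j(u,0)|\le Ce^{-\kappa n}.
$$

*Proof.* Put $w_0=\tanh(L/2)\in[4/5,1)$ and $F(w)=F_j(q^{u,0},m)$. Let $\eta>0$ be small. The constants $C,K_1,K_2$ depend only on $c$, and $C_\eta$ may also depend on $\eta$.

**Step 1: growth off the real line.** For $s>0$ and $|y|\le1$,
$$
\frac{1+s}{|1+se^{\mathrm iy}|}\le\frac1{\cos(y/2)}\le e^{y^2/4}.
$$
With $y=\operatorname{Im}u$, it follows that $|z|+|1-z|\le e^{y^2/4}$ when $z$ is $q_k^{u,0}$ or its $\delta$-shift. Differentiation in $v_k$ replaces the pair $(z,1-z)$ by $\pm z(1-z)$, whose total modulus obeys the same bound.

Let $\mathcal E_\eta$ be the filled ellipse with foci $\pm w_0$ and semi-axes $w_0\cosh\eta$ and $w_0\sinh\eta$. For small $\eta$, the ellipse $\mathcal E_{2\eta}$ lies in the unit disc and $|\operatorname{Im}u|\le C\eta\le1$ there. Multiplying the coordinate bounds and using $|d_j|\le2$ gives, on $\mathcal E_{2\eta}$ and at $v=0$,
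$$
|F|,\ |\partial_{v_k}F_j|\le2e^{K_1\eta^2n},\qquad
|\partial_{v_k}\langle g\rangle_{q^{u,v}}|\le|g|\,e^{K_1\eta^2n}\quad\text{for any }g.\tag{12}
$$

**Step 2: a polynomial of low degree.** Expand $F(w)=\sum_i\alpha_iT_i(w/w_0)$ in Chebyshev polynomials. Since $|F|\le2$ on $[-w_0,w_0]$, we have $|\alpha_i|\le4$.

Bernstein's theorem (Trefethen, 2013, Theorem 8.1) states that a function analytic and bounded by $H$ on $\mathcal E_{2\eta}$ has $|\alpha_i|\le2He^{-2\eta i}$. Let $p$ be the truncation of the series at degree $\ell=\lceil(K_1+1)\eta n\rceil$. Because $|T_i(w/w_0)|\le e^{\eta i}$ on $\mathcal E_\eta$,
$$
\sup_{\mathcal E_\eta}|F-p|\le4e^{K_1\eta^2n}\sum_{i>\ell}e^{-\eta i}\le\frac4\eta e^{-\eta^2n}.\tag{13}
$$
For $|w|\le1$ we have $|w/w_0|\le5/4$, and hence $|T_i(w/w_0)|\le3^i$. Therefore $|p|\le6\cdot3^\ell$ on the closed unit disc.

**Step 3: an estimable approximation.** The variable $\tilde a_k=2a_k-1$ has mean
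$$
\beta_k(w)=\frac{w+b_k}{1+b_kw}
$$
under $q^{u,0}$. This is a Blaschke factor. It has modulus one on the unit circle, and modulus at most some $\varrho=\varrho(c)<1$ on $|w|\le w_0$. We interpolate $p$ by rational functions with these poles, following Walsh (1935).

Choose an integer $K_2$ with $3\varrho^{K_2}\le e^{-1}$, and put $s=K_2\ell$. If $K_2(K_1+1)\eta\le1/2$ and $n\ge2K_2$, then $s\le n$. For the finitely many smaller $n$, use Proposition 1 with $r=n$ and enlarge $C$.

Let $\Pi_l=\beta_1\cdots\beta_l$, with $\Pi_0=1$. Direct calculation gives
$$
\frac{\beta_l(z)-\beta_l(w)}{z-w}=\frac{1-b_l\beta_l(w)}{1+b_lz}.
$$
Telescoping then yields
$$
\frac{1-\Pi_s(w)/\Pi_s(z)}{z-w}=\sum_{l=1}^s\frac{\Pi_{l-1}(w)\{1-b_l\beta_l(w)\}}{\Pi_l(z)(1+b_lz)}.\tag{14}
$$
Define
$$
\mu_l=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{p(z)\,dz}{\Pi_l(z)(1+b_lz)},\qquad
g^0(a)=\sum_{l=1}^s\mu_l\,\tilde a_1\cdots\tilde a_{l-1}(1-b_l\tilde a_l).
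$$
The $\mu_l$ are real by conjugate symmetry. They are linear in $m$ and smooth in $(q,t)$, so $g^0$ is a smooth term. Since $|1+b_lz|\ge2c$ on the circle, $|g^0|\le Cn3^\ell$.

Independence, (14) and Cauchy's formula give
$$
p(w)-\langle g^0\rangle_{q^{u,0}}=\frac{\Pi_s(w)}{2\pi\mathrm i}\oint_{|z|=1}\frac{p(z)\,dz}{\Pi_s(z)(z-w)}.
$$
For $|w|\le w_0$, the right side has modulus at most $C\varrho^s3^\ell\le Ce^{-\ell}$. Together with (13), this shows that
$$
|F(w)-\langle g^0\rangle_{q^{u,0}}|\le C_\eta e^{-\eta^2n}\tag{15}
$$
both on $[-w_0,w_0]$ and on the disc $|w|\le\eta/2$.

**Step 4: restoring exact orthogonality.** Apply (5) to $g^0$, with $r=\max\{2,\lfloor\eta^3n\rfloor\}$. By Proposition 1, the result has order $r\ge\eta^3n/2$.

Take $\eta$ small enough that $\eta\log\{3/(c\eta)\}\le1/2$. On the disc of radius $\eta/2$, Lemma 1 bounds the norm of each operator $\mathsf N$ in (5) by
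$$
2\{3/(c\eta)\}^r\le C_\eta e^{\eta^2n/2}.
$$
By (15), $|g^1-g^0|\le C_\eta e^{-\eta^2n/2}$. By (8), $g_j$ and $g^1$ have equal means whenever $v=0$. Hence
$$
\sup_{|u|\le L}|\mathcal B_j(u,0)|\le C_\eta e^{-\eta^2n/2}.
$$

On the same disc, the denominator of $\psi_k$ is bounded away from zero. By (12), $|\psi_k|\le C(2+|g^1|)e^{K_1\eta^2n}$. Since $|D_k|\le1/c$, we obtain
$$
|g_j|\le C_\eta\,n^2\,3^\ell\,e^{(K_1+1)\eta^2n}.
$$
For $\eta$ small in terms of $(c,\epsilon)$, this is at most $C_\eta e^{\epsilon n}$. Taking $\kappa=\eta^3/2$ completes the proof. ∎

We now prove the theorem, using the terms of Lemma 3 with $\epsilon$ chosen below.

**Part (i).** This follows from Theorem 1(i), because $\varepsilon_m\le2B$ and $\rho_M=O(\varepsilon_q^2)$.

**Part (ii).** Lemma 3 and smoothness give $|\mathcal B_j(u,v)|\le CBe^{-\kappa n}+C_nB|v|$, where only $C_n$ depends on $n$. The size-$n$ mean of (9) is therefore at most $CBe^{-\kappa n}+o_p(1)$ in absolute value for $n\ge2$, and is $o_p(1)$ for $n=1$. The sampling terms in B.2 are $O_p(M^{-1/2})$. Now use (11) and $p_j(n)\ge c$.

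**Part (iii).** For $n\ge2$, we claim that $\langle h_j^2\rangle_q\ge c_2e^{\chi n}$, where $c_2,\chi>0$ depend only on $(c,\delta)$. For the DATT, the cells with $a_j=1$ contribute
$$
q_j\prod_{k\ne j}\Big\{1+\frac{(q_{k,\delta}-q_k)^2}{q_k(1-q_k)}\Big\},
$$
and each factor is bounded away from one because $\delta\ne1$. For the SATT, the cell $a=\mathbf 0$ contributes at least $c^2\{1-\pi_\delta(\mathbf 0)\}^2(1-c)^{1-n}$, and $1-\pi_\delta(\mathbf 0)\ge\delta c/(1+\delta)$. This proves the claim. Consequently,
$$
\sigma^2_{\rm LM}\ge\mathbb E\operatorname{Var}(\varphi^{\rm LM}\mid A,X,N)\ge\lambda c_2\sum_{n\ge2}\nu_n\,n^{-1}e^{\chi n}.
$$

By Step 4 of B.2, $g_j^{\rm LM}$ is the orthogonal projection of $g_j$ on the affine functions. The last term in (7) is thus at most $CB^2\sum_{n\ge2}\nu_ne^{2\epsilon n}$. Take $\epsilon=\chi/4$ and compare the two sums term by term. Their ratio is at most $C(B^2/\lambda)\sup_{n\ge n_*}ne^{-\chi n/2}$. Decreasing $\kappa$ if necessary gives (iii). ∎

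### B.5. Proof of Theorem 4

For both contrasts, $d_j=a_{j+1}$. Thus $F_j=q_jf(q_{j+1})$, where $f(q)=\delta q/(1-q+\delta q)$.

**Part (i).** Compare the law with all propensities equal to $1/2$ with the mixture in which they are independent and uniform on $\{1/4,3/4\}$. The observed laws agree. The targets are $f(1/2)$ and $\{f(1/4)+f(3/4)\}/2$. They differ because $f$ is strictly convex or strictly concave, and the gap does not depend on $n$. Lemma 2 applies.

**Part (ii).** Put $h=1/(2n+2)$. Give the common propensity $1/4+lh$, for $0\le l\le n+1$, the weight $2^{-n}\binom{n+1}{l}$. Use even $l$ for one mixture and odd $l$ for the other. Each cell probability is a polynomial of degree $n$ in the common propensity, so the observed laws agree.

The common denominator is at most one. By the mean value theorem for finite differences, the targets differ by at least $2^{-n}h^{n+1}|(qf)^{(n+1)}(q')|$ for some $q'\in[1/4,3/4]$. Moreover,
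$$
|(qf)^{(n+1)}(q')|=\frac{(n+1)!\,\delta\,|\delta-1|^{n-1}}{(1-q'+\delta q')^{n+2}}.
$$
Since $(n+1)!\ge\{(n+1)/e\}^{n+1}$, the gap is at least
$$
2^{-n}(2e)^{-(n+1)}\,\delta\,|\delta-1|^{n-1}(1+\delta)^{-(n+2)}.
$$
This exceeds $4e^{-C_\delta n}$ for a suitable $C_\delta$. Lemma 2 completes the proof. ∎
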